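# Zellner's Estimator in High-Dimensional Seemingly Unrelated Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the classical feasible GLS estimator of a seemingly unrelated regression (SUR) model when the number of equations $N$ is proportional to the sample size $T$. No sparsity is assumed. For $c=N/T<1$ and regressors with limited overlap across equations, Zellner's two-step estimator is asymptotically normal with variance
$$c^2V_{OLS}+(1-c)(1+2c)V_{GLS}.$$
This is never more than 25% above the OLS variance, but the textbook standard errors are inconsistent. We obtain the law of every iterate and give consistent standard errors. A ridge version extends these results to $N>T$. Under normality we also give corrected Wald, likelihood ratio and Lagrange multiplier tests for any number of linear restrictions. The variance formula reproduces the simulations of Tan, Chiong and Moon (2018).

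## 1. Introduction

In a SUR model, $N$ regressions are observed over the same $T$ periods, and their errors have an unknown covariance matrix $\Sigma$. The feasible GLS (FGLS) estimator of Zellner (1962) weights the equations by the inverse sample covariance matrix of the OLS residuals. For fixed $N$ it is asymptotically equivalent to GLS, and so are its iterates.

This theory fails when $N$ is comparable to $T$. Simulations show that the usual FGLS standard errors can be far too small (Freedman and Peters, 1984; Beck and Katz, 1995). Zellner's test of equal slopes is regarded as usable only for small $N/T$ (Pesaran and Yamagata, 2008).

The main response has been to restrict $\Sigma$. Tan, Chiong and Moon (2018), henceforth TCM, assume that $\Sigma^{-1}$ is sparse and estimate it by the graphical lasso. Their normal limit still requires $N/T\to0$, and they end by asking what can be done for data that are not sparse. Their simulations also contain an unexplained pattern. At $N=T$, where the estimated covariance matrix is nearly singular, Zellner's estimator does not explode: its error is almost exactly that of OLS.

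Earlier theory does not cover this regime. Exact results concern two equations (Zellner, 1963; Revankar, 1976) or weights built from unrestricted residuals (Phillips, 1985). Higher-order expansions keep $N$ fixed (Rothenberg, 1984). Fan et al. (2020) and Bai, Choi and Liao (2021) use sparsity, and Jain and Tewari (2015) give error rates for the iteration but no limit law. To our knowledge, the distribution of Zellner's estimator for $N/T\to c>0$ has not been derived.

We obtain four results.

1. Each Zellner step moves only a fraction $1-c$ of the way to the limit of the iteration. The two-step estimator therefore keeps weight $c$ on OLS, which accounts for the pattern above.
2. Every iterate is asymptotically normal, with an explicit variance that can be estimated consistently. The errors need not be Gaussian and may have strong common factors.
3. With ridge weights the same theory holds for $N>T$. It gives valid inference and an improvement on OLS without sparsity.
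4. Under normality, $(1-c)^2\,\mathrm{Wald}$, $(1-c)\,\mathrm{LR}$ and the uncorrected LM statistic are asymptotically chi-square, even with a number of restrictions proportional to $N$.

The variance factor $1/(1-c)$ is familiar from weights estimated independently of the data being weighted (Rao, 1967). Here the weights depend on at least $N$ estimated coefficients, and this dependence has a first-order effect. In spirit, the results parallel Anatolyev (2012) for regression with many regressors and Sur and Candès (2019) for logistic regression.

The proof shows that the remainder of our expansion is an odd function of the errors with a small Lipschitz constant, so that a Poincaré inequality makes it negligible. Controlling a statistic through its gradient follows Chatterjee (2009). We also use the matrix inequality of Huang and Tropp (2021), standard leave-one-out identities (Bai and Silverstein, 2010), and the infinitesimal rotations of Chatterjee and Meckes (2008).

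Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 compares them with simulations, Section 5 concludes, and the appendix contains the proofs.

### Notation

We write $\|A\|$, $\|A\|_F$ and $s_{\min}(A)$ for the operator norm, Frobenius norm and smallest singular value. Further, $\langle A,B\rangle=\operatorname{tr}A'B$, and $\preceq$ is the positive semidefinite order. Lipschitz constants refer to Frobenius norms. All objects may depend on $T\to\infty$, except a fixed constant $C_0>1$. The letter $C$ denotes constants that depend only on $C_0$.

## 2. Setup

### 2.1 SUR model

Let $Y_{it}=X_{it}'\beta_i+U_{it}$ with $\beta_i\in\mathbb R^K$, for $i\le N$ and $t\le T$. Put $p=NK$ and $X_t=\operatorname{diag}(X_{1t},\dots,X_{Nt})\in\mathbb R^{p\times N}$. The system is
$$Y_t=X_t'\beta+U_t. \tag{1}$$
Let $\Pi_i$ be the orthogonal projection of $\mathbb R^T$ onto the regressors of equation $i$. Write $\Omega=\Sigma^{-1}$ and $c=N/T$.

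**Assumption 2.1 (Model).**

(i) The regressors are nonrandom and have rank $K$ in each equation, and $1/C_0\le c\le C_0$.

(ii) $U_t=\Sigma^{1/2}z_t$, where $\Sigma\succ0$ and the $z_t$ are i.i.d. with a density, $\mathbb Ez_tz_t'=I$ and $z_t\overset d=-z_t$.

(iii) $\operatorname{Var}f(z_t)\le C_0\,\mathbb E\|\nabla f(z_t)\|^2$ for every locally Lipschitz $f$.

Regressors independent of the errors are handled by conditioning. Symmetry is the condition under which Kakwani (1967) proved unbiasedness. Condition (iii) holds for Gaussian errors and for invertible linear transformations of independent uniform, logistic or Laplace variables. It excludes heavy tails.

### 2.2 Estimators

For a weight matrix $\Theta$, define
$$J(\Theta)=\sum_tX_t\Theta X_t',\qquad \hat\beta[\Theta]=J(\Theta)^{-1}\sum_tX_t\Theta Y_t .$$
Then $\hat\beta_{OLS}=\hat\beta[I]$ and $\hat\beta_{GLS}=\hat\beta[\Omega]$, with covariance matrices $V_{OLS}$ and $V_{GLS}$.

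Let $\hat\Sigma(d)=T^{-1}\sum_t(Y_t-X_t'd)(Y_t-X_t'd)'$. Given a nonrandom matrix $\Lambda\succeq0$, set
$$\hat\beta_0=\hat\beta_{OLS},\qquad \hat\beta_{m+1}=\hat\beta\big[(\hat\Sigma(\hat\beta_m)+\Lambda)^{-1}\big]. \tag{2}$$
For $\Lambda=0$, $\hat\beta_1$ is Zellner's two-step estimator and $\hat\beta_\infty=\lim_m\hat\beta_m$ is the iterated SUR estimator. The choice $\Lambda=\lambda I$ gives ridge weights, which also exist when $N>T$.

## 3. Asymptotic Properties of the FGLS Estimator

### 3.1 Properties of the iteration

Let $\Sigma_0$ be the correlation matrix of $U_t$, and define
$$L=\Big\|\sum_i\Pi_i\Big\|,\qquad \kappa=\frac{\min\{L,\|\Sigma_0\|\}}{s_{\min}(\Sigma_0)},\qquad \varepsilon=\kappa\sqrt{\frac{K+L}{T}}\,\log T .$$

**Assumption 3.1 (Regularity).**

(i) Either $\Lambda=0$ and $c\le1-1/C_0$, or $\Sigma/C_0\preceq\Lambda\preceq C_0\Sigma$.

(ii) $\varepsilon\to0$.

The number $L\in[1,N]$ measures how many equations share a direction in their regressors. For independent Gaussian regressors, as in the design of TCM, $L=O_p(K)$. In that design a well-conditioned $\Sigma_0$ allows $K=o(T/\log^2T)$. If $K$, $L$ and $1/s_{\min}(\Sigma_0)$ are bounded, (ii) holds however large $\|\Sigma_0\|$ is.

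Some restriction on $L$ is necessary: with identical regressors, $L=N$ and every iterate equals OLS. Under normality, $K_0$ regressors common to all equations, such as intercepts or observed factors, can be partialled out exactly. This leaves model (1) with $T-K_0$ periods, and $L$ is computed from the remaining regressors.

Let $\rho\in(0,1)$ be the unique solution of the first equation in
$$\rho=\frac1T\operatorname{tr}(\Sigma\Omega_\star),\qquad \Omega_\star=\Big(\Sigma+\frac{\Lambda}{1-\rho}\Big)^{-1},\qquad \rho_2=\frac1T\operatorname{tr}\big((\Sigma\Omega_\star)^2\big),$$
and put $\hat\beta_\star=\hat\beta[\Omega_\star]$. **For $\Lambda=0$, we have $\rho=\rho_2=c$ and $\hat\beta_\star=\hat\beta_{GLS}$.**

**Proposition 3.1 (Expansion of the iterates).** *Under Assumptions 2.1 and 3.1, the iteration (2) is well defined and converges with probability $1-O(T^{-10})$. For $1\le m\le\infty$,*
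$$\hat\beta_m-\beta=\rho^m(\hat\beta_{OLS}-\beta)+(1-\rho^m)\,J(\Omega_\star)^{-1}\sum_tX_t\big(\hat\Sigma(\beta)+\Lambda\big)^{-1}U_t+r_m,$$
*where, for large $T$ and all $m$, $b\in\mathbb R^p$ and $x>0$,*
$$\mathbb P\Big(|b'r_m|>Cx\varepsilon\sqrt{b'V_{GLS}b}\Big)\le Ce^{-x}+CT^{-10}.$$
*If $\Lambda=0$, then with probability $1-O(T^{-10})$, $\hat\beta_\infty$ is a strict local maximizer of the Gaussian profile likelihood.*

Thus $\hat\beta_m$ is asymptotically equivalent to $\hat\beta(\rho^m)$, where
$$\hat\beta(a)=a\hat\beta_{OLS}+(1-a)\hat\beta_\infty .$$
For $\Lambda=0$ the reason is as follows. A Zellner step is a Newton step in which $J(\hat\Sigma^{-1})$ replaces the curvature of the profile likelihood. In high dimensions this overstates the curvature by the factor $1/(1-c)$, so the step is too short.

### 3.2 Limit distribution and standard errors

Define
$$V(a)=\operatorname{Var}\big(a\hat\beta_{OLS}+(1-a)\hat\beta_\star\big)+(1-a)^2\frac{\rho_2}{1-\rho_2}\operatorname{Var}(\hat\beta_\star).$$
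To estimate it, let $\hat\Sigma=\hat\Sigma(\hat\beta_{OLS})$, $\hat\Omega=(\hat\Sigma+\Lambda)^{-1}$ and $\hat\rho=\operatorname{tr}(\hat\Sigma\hat\Omega)/T$, and set
$$\hat V(a)=\sum_t\Psi_t\hat\Sigma\Psi_t',\qquad \Psi_t=aJ(I)^{-1}X_t+\frac{1-a}{1-\hat\rho}J(\hat\Omega)^{-1}X_t\hat\Omega .$$

Call a sequence $b\ne0$ *regular* if, for each of $b'\hat\beta_{OLS}$ and $b'\hat\beta_\star$, the largest share of the variance due to a single period tends to zero. Under Gaussian errors, call every sequence regular.

**Theorem 3.1 (Limit distribution).** *Let Assumptions 2.1 and 3.1 hold. For regular $b$ and any nonrandom sequence $a\in[0,1]$,*
$$\frac{b'(\hat\beta(a)-\beta)}{\sqrt{b'V(a)b}}\Rightarrow N(0,1),\qquad \frac{b'\hat V(a)b}{b'V(a)b}\xrightarrow{p}1 .$$
*For any sequence $1\le m\le\infty$, the same holds for $\hat\beta_m$, with $V(\rho^m)$ and $\hat V(\hat\rho^m)$.*

For $\Lambda=0$, the Gauss–Markov identity $\operatorname{Cov}(\hat\beta_{OLS},\hat\beta_{GLS})=V_{GLS}$ gives
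$$V(a)=V_{GLS}+a^2(V_{OLS}-V_{GLS})+(1-a)^2\frac c{1-c}V_{GLS}.$$
Let $\hat V_{OLS}=J(I)^{-1}J(\hat\Sigma)J(I)^{-1}$, and let $\hat V_Z=J(\hat\Sigma^{-1})^{-1}$ be the textbook variance estimator. For the two-step estimator,
$$V(c)=c^2V_{OLS}+(1-c)(1+2c)V_{GLS},\qquad \hat V(c)=c^2\hat V_{OLS}+(1+2c)\hat V_Z. \tag{3}$$
For the iterated estimator,
$$V(0)=\frac{V_{GLS}}{1-c},\qquad \hat V(0)=\frac{\hat V_Z}{(1-c)^2}. \tag{4}$$

Write $v_O=b'V_{OLS}b$ and $v_G=b'V_{GLS}b$. Formulas (3) and (4) have the following consequences.

* Since $V(c)\preceq\{1+c(1-c)\}V_{OLS}$, the two-step estimator loses at most 25% to OLS.
* It beats OLS exactly when $v_O/v_G>(1+2c)/(1+c)$. A ratio of $3/2$ suffices for every $c<1$.
* Iterating to convergence improves on it exactly when $v_O/v_G>(3-2c)/(1-c)$. Full iteration is therefore harmful whenever $v_O\le3v_G$.
* The textbook variance converges to $(1-c)v_G$ in ratio. At $c=1/2$, a nominal 95% interval around $\hat\beta_1$ has limiting coverage below 79%.

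The next result allows $N>T$. Combining an adjusted and an unadjusted estimator in this way is done for randomized experiments by Jiang et al. (2023).

**Corollary 3.1 (Improvement without sparsity).** *In Theorem 3.1, let $\Lambda=\lambda I$, with $\lambda$ and the eigenvalues of $\Sigma$ in $[1/C_0,C_0]$. Let $\hat a$ minimize $b'\hat V(a)b$ over $[0,1]$. Then*
$$\frac{b'(\hat\beta(\hat a)-\beta)}{\sqrt{b'\hat V(\hat a)b}}\Rightarrow N(0,1),$$
*and the asymptotic variance is $\min_ab'V(a)b\le v_O-(v_O-v_G)^2/(Cv_O)$.*

### 3.3 Tests of linear restrictions

Let $\Lambda=0$, and consider $q$ linearly independent restrictions $\mathsf R\beta=\mathsf r$. Zellner's hypothesis $\beta_1=\dots=\beta_N$ has $q=(N-1)K$. Let $\tilde\beta$ be the limit of the iteration that starts at $\hat\beta_\infty$ and imposes the restrictions in every weighted least squares step. The classical statistics are
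$$\begin{aligned}
\mathrm{Wald}&=(\mathsf R\hat\beta_\infty-\mathsf r)'\big\{\mathsf R\,J(\hat\Sigma(\hat\beta_\infty)^{-1})^{-1}\mathsf R'\big\}^{-1}(\mathsf R\hat\beta_\infty-\mathsf r),\\
\mathrm{LR}&=T\log\det\hat\Sigma(\tilde\beta)-T\log\det\hat\Sigma(\hat\beta_\infty),\\
\mathrm{LM}&=\tilde s'J(\hat\Sigma(\tilde\beta)^{-1})^{-1}\tilde s,\qquad \tilde s=\textstyle\sum_tX_t\hat\Sigma(\tilde\beta)^{-1}(Y_t-X_t'\tilde\beta).
\end{aligned}$$

**Theorem 3.2 (Tests).** *Let Assumptions 2.1 and 3.1 hold with $\Lambda=0$ and Gaussian errors. Suppose that $q$ is bounded or that $\varepsilon^3p\to0$. Under the null, $\tilde\beta$ exists with probability tending to one, and each statistic*
$$\mathcal T\in\{(1-c)^2\,\mathrm{Wald},\ (1-c)\,\mathrm{LR},\ \mathrm{LM}\}$$
*satisfies $\sup_x|\mathbb P(\mathcal T\le x)-\mathbb P(\chi^2_q\le x)|\to0$.*

When $\kappa$, $K$ and $L$ are bounded, the theorem covers every $1\le q\le p$. If $q\to\infty$, the uncorrected Wald and LR tests reject a true null with probability tending to one.

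## 4. Comparison with Monte Carlo Simulations

TCM simulate four covariance designs with $T=200$, $K=1$ and 100 replications. Formula (3) predicts the root mean square error (RMSE) of FGLS from those of OLS and GLS, with no fitted parameter. The table applies it to the values in their Table 1. We ran no new simulations.

| Design | $N=50$: predicted | reported | $N=100$: predicted | reported | $N=200$: predicted | reported |
|---|---|---|---|---|---|---|
| Band | 8.07 | 8.11 | 9.36 | 9.34 | 12.22 | 12.17 |
| Lattice | 7.74 | 7.73 | 8.51 | 8.48 | 9.62 | 9.60 |
| AR(1) | 8.03 | 7.91 | 8.76 | 8.73 | 10.25 | 10.22 |
| Dense | 7.42 | 7.36 | 7.64 | 7.66 | 7.06 | 7.08 |

*Notes: Entries are RMSE × 100. The lattice design has $N=49,100,196$. The boundary $N=T$ is outside Theorem 3.1, and there we simply evaluate (3) at $c=1$.*

All twelve predictions are within 2% of the reported values. The formula also captures the rise and subsequent fall of the error in the dense design.

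## 5. Conclusion

Zellner's estimator remains usable in large systems without sparsity, because it shrinks itself toward OLS. Its standard errors and tests need corrections, and these have closed forms. Our results do not cover heavy-tailed or asymmetric errors, the boundary $N=T$ without a ridge, or pervasive factors in the regressors that cannot be partialled out.

## 6. Appendix: Proof

Throughout, Assumptions 2.1 and 3.1 hold and $T$ is large. An event is *likely* if its complement has probability $O(T^{-100})$. Put $\ell=\kappa(K+L)$.

Let $Z$ have rows $z_t'$. For $d\in\mathbb R^p$, let $M(d)$ be the $T\times N$ matrix with rows $d'X_t\Omega^{1/2}$. These matrices form a space $\mathcal L$, with orthonormal basis $E_1,\dots,E_p$ and orthogonal projection $P$. Put $M_m=M(\hat\beta_m-\beta)$. Then $M_0=\Pi Z$ for a linear map $\Pi$ that is the identity on $\mathcal L$. Write
$$\Lambda_0=\Omega^{1/2}\Lambda\Omega^{1/2},\qquad \Gamma=\Big(I+\frac{\Lambda_0}{1-\rho}\Big)^{-1},\qquad M^\sharp=\begin{pmatrix}0&M\\M'&0\end{pmatrix}.$$

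For a $T\times N$ matrix $R$, let
$$W=(R'R/T+\Lambda_0)^{-1},\quad G=RW,\quad B=G/\sqrt T,\quad Q=I-RWR'/T.$$
An omitted argument means $R=Z$. One step of (2) maps $M$ to the unique $M^+\in\mathcal L$ with
$$P\{(Z-M^+)W(Z-M)\}=0. \tag{A.1}$$

Block inversion gives
$$\mathcal K(R):=\begin{pmatrix}I&R/\sqrt T\\R'/\sqrt T&-\Lambda_0\end{pmatrix}^{-1}=\begin{pmatrix}Q&B\\B'&-W\end{pmatrix},$$
so that
$$\mathcal K(R)-\mathcal K(\tilde R)=-T^{-1/2}\mathcal K(R)(R-\tilde R)^\sharp\mathcal K(\tilde R). \tag{A.2}$$
We have $0\preceq Q\preceq I$ and $B'B\preceq W$. Hence on any set where $\|W\|\le C$, convex or not, $\mathcal K$ is bounded in operator norm and $CT^{-1/2}$-Lipschitz in both the operator and Frobenius norms. In particular, $G$ is $C$-Lipschitz there.

With $\mathrm D$ denoting the derivative, define operators on $\mathcal L$ by
$$A(R)M=P(MW),\qquad H(R)M=P\,\mathrm DG(R)[M]=P(QMW-BM'B),$$
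$$\bar HM=P(M\Gamma),\qquad \bar A=\bar H/(1-\rho).$$

### Lemmas

**Lemma A.1 (Known results).**

*(i) Let $F(Z)$ be a Lipschitz $d_1\times d_2$ matrix function. Suppose $\sum_k(\partial_kF^\sharp)^2\preceq vI$, where $k$ runs over the entries of $Z$. Then*
$$\mathbb P(\|F-\mathbb EF\|>Cx\sqrt v)\le C(d_1+d_2)e^{-x}.$$

*(ii) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. An odd map on a symmetric set has an odd extension.*

Part (i) is Huang and Tropp (2021, Theorem 2.7 and Remark 2.10), applied to the Poincaré inequality, which tensorizes over rows. It includes exponential concentration of real Lipschitz functions. Part (ii) is Kirszbraun's theorem, followed by taking the odd part.

When a function is Lipschitz only on a likely event, we apply (i) to an extension. By Cauchy–Schwarz, the complement of the event contributes negligibly to the moments below.

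**Lemma A.2.** *We have $\|\Pi\|^2\le\kappa$ and $\sum_\mu(E_\mu^\sharp)^2\preceq\ell I$. If $F=\Pi$, or if $F$ is an odd 1-Lipschitz map into $\mathcal L$, then*
$$\mathbb P(\|F(Z)\|>Cx\sqrt\ell)\le CTe^{-x}.$$

*Proof.* Let $u_i\in\mathbb R^T$ be the standardized errors of equation $i$, and let $F_0=(\Pi_1u_1,\dots,\Pi_Nu_N)$. Then $\Pi Z=F_0\Theta$, where $\Theta=\operatorname{diag}(\Sigma)^{1/2}\Omega^{1/2}$ and $\|\Theta\|^2=1/s_{\min}(\Sigma_0)$.

For a matrix $V$ with columns $v_i$, let $\bar V$ have columns $\Pi_iv_i$. A matrix whose $i$th column is a unit vector in the range of $\Pi_i$ has squared norm at most $L$. Hence $\bar V'\bar V\preceq L\operatorname{diag}(\bar V'\bar V)$, and
$$\operatorname{Var}\langle V,F_0\rangle=\operatorname{tr}(\Sigma_0\bar V'\bar V)\le\min\{L,\|\Sigma_0\|\}\,\|\bar V\|_F^2 .$$
This gives $\|\Pi\|^2\le\kappa$. Taking $V=e_tv'$ and summing over $t$ gives $\mathbb EF_0'F_0\preceq K\min\{L,\|\Sigma_0\|\}I$. Also $\mathbb EF_0F_0'=\sum_i\Pi_i$. Together these yield $\mathbb E((\Pi Z)^\sharp)^2\preceq\ell I$.

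For any linear map $\Phi$ into $\mathcal L$,
$$\mathbb E((\Phi Z)^\sharp)^2=\sum_k((\Phi e_k)^\sharp)^2=\sum_{\mu,\nu}(\Phi\Phi^*)_{\mu\nu}E_\mu^\sharp E_\nu^\sharp,$$
which is monotone in $\Phi\Phi^*$. Since $\Pi\Pi^*\succeq P$, the second claim follows. For the last claim, take $\Phi=\mathrm DF$ and apply Lemma A.1(i), noting that odd maps have mean zero. ∎

Let $S=Z'Z/T$ and $\mathcal G_0=\{S+\Lambda_0\succeq\delta I\}$, for a small constant $\delta>0$. Write $\mathbb E_0[\cdot]=\mathbb E[\,\cdot\,1_{\mathcal G_0}]$.

**Lemma A.3.** *The event $\mathcal G_0$ is likely, and $\rho_2\le\rho\le1-1/C$. Moreover,*
$$\mathbb E_0\big|\tfrac1T\operatorname{tr}SW-\rho\big|+\Big\|\mathbb E_0W-\frac\Gamma{1-\rho}\Big\|+\|\mathbb E_0SW-\Gamma\|\le CT^{-1/2},$$
$$\Big\|\mathbb E_0WSW-\frac{\Gamma^2}{1-\rho_2}\Big\|\le CT^{-1/4}.$$

*Proof.* With a ridge, $\mathcal G_0$ always holds. For $\Lambda=0$ we use Chafaï and Tikhomirov (2018, Theorem 1.5). It states that
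$$\liminf\frac{\mathbb Es_{\min}(Z)^2}{(\sqrt T-\sqrt N)^2}\ge1$$
for i.i.d. isotropic rows with $c$ bounded away from 0 and 1, under two conditions. The squared one-dimensional marginals must be uniformly integrable, and $\mathbb P(\|\pi z_t\|^2\ge r+o(r))$ must tend to zero uniformly over projections $\pi$ of rank $r\to\infty$.

Both conditions hold because $\operatorname{Var}\|\pi z_t\|^2\le4C_0r$. Since $s_{\min}$ is 1-Lipschitz, $\mathcal G_0$ is likely. So is the smaller event $\mathcal G_-$ defined with $S-z_1z_1'/T$ in place of $S$, which is independent of $z_1$.

On $\mathcal G_-$, the matrix $W_-=(S-z_1z_1'/T+\Lambda_0)^{-1}$ satisfies
$$Q_{11}=\frac1{1+z_1'W_-z_1/T},\qquad z_1'W=Q_{11}z_1'W_-,\qquad 0\preceq W_--W\preceq\frac{W_-z_1z_1'W_-}T .$$
Put $\theta=\mathbb E_0Q_{11}=\mathbb E_0(1-\operatorname{tr}SW/T)$. Jensen's inequality gives $\theta\ge1/C$. Both $Q_{11}$ and $\operatorname{tr}Q/T$ are $CT^{-1/2}$-Lipschitz, so they are within $CT^{-1/2}$ of $\theta$ in $L^2$.

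By exchangeability and Cauchy–Schwarz, applied to bilinear forms in unit vectors,
$$\mathbb E_0SW=\mathbb E_0z_1z_1'W=\theta\,\mathbb E_0W+O(T^{-1/2})$$
in operator norm. Since $SW=I-\Lambda_0W$, it follows that
$$\mathbb E_0W=(\theta I+\Lambda_0)^{-1}+O(T^{-1/2}),\qquad \theta+\tfrac1T\operatorname{tr}\theta(\theta I+\Lambda_0)^{-1}=1+O(T^{-1/2}).$$
The left side of the last equation has slope at least one in $\theta$ and equals one at $1-\rho$. Thus $\theta=1-\rho+O(T^{-1/2})$. This proves all claims but the last.

Now apply the result to $\Lambda_0/s$ for $s\in[1,2]$. It gives
$$\mathbb E_0(sS+\Lambda_0)^{-1}=(\theta_sI+\Lambda_0)^{-1}+O(T^{-1/2}),\qquad \frac{\theta_s}s+\tfrac1T\operatorname{tr}\theta_s(\theta_sI+\Lambda_0)^{-1}=1.$$
Both matrix functions have bounded second derivatives in $s$. A difference quotient with step $T^{-1/4}$ shows that their first derivatives at $s=1$ agree up to $O(T^{-1/4})$. Implicit differentiation gives $\theta_1'=(1-\rho)^2/(1-\rho_2)$, which proves the last claim. ∎

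**Lemma A.4.** *Let $\mathcal A_1,\mathcal A_2$ be square matrices of order $T+N$ that are bounded in operator norm and $CT^{-1/2}$-Lipschitz on $\mathcal G_0$. Define the $p\times p$ matrix $F_{\mu\nu}=\operatorname{tr}(E_\mu^\sharp\mathcal A_1E_\nu^\sharp\mathcal A_2)$. Then it is likely that*
$$\|F-\mathbb E_0F\|+\|H(Z)-\bar H\|+\|A(Z)-\bar A\|\le C\sqrt{\ell/T}\,\log T .$$

*Proof.* Extend each $\mathcal A_j$ by Lemma A.1(ii) and project it onto an operator norm ball. Both bounds then hold everywhere. For any matrix $V$ we have $\sum_k\{\operatorname{tr}(V\partial_k\mathcal A_j)\}^2\le C\|V\|_F^2/T$. So for a unit vector $x$, with $E=\sum_\nu x_\nu E_\nu$,
$$\sum_k\|(\partial_kF)x\|^2\le\frac CT\sum_\mu\Big(\|E^\sharp\mathcal A_2E_\mu^\sharp\|_F^2+\|E_\mu^\sharp\mathcal A_1E^\sharp\|_F^2\Big)\le\frac{C\ell}T$$
by Lemma A.2. The same bound holds for $F'$, and Lemma A.1(i) gives the claim for $F$.

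Both $H$ and $A$ have this form:
$$H_{\mu\nu}=-\tfrac12\operatorname{tr}(E_\mu^\sharp\mathcal KE_\nu^\sharp\mathcal K),\qquad A_{\mu\nu}=\operatorname{tr}\{E_\mu^\sharp E_\nu^\sharp\operatorname{diag}(0,W)\}.$$
Given $S$, the law of $Z$ is invariant under signed permutations of the rows. Hence
$$\mathbb E[Q\mid S]=(1-\tfrac1T\operatorname{tr}SW)I,\qquad \mathbb E[BM'B\mid S]=\tfrac1TMWSW. \tag{A.3}$$
By Lemma A.3, $\mathbb E_0H$ and $\mathbb E_0A$ are therefore within $CT^{-1/2}$ of $\bar H$ and $\bar A$. ∎

### Proof of Proposition 3.1

Let $\eta=C_1\sqrt{\ell/T}\log T$, so that $\eta\sqrt\kappa=C_1\varepsilon$. We choose $C_1\ge1$ in Step 3, and until then the constants $C$ do not depend on it. Define
$$\mathcal B=\{M\in\mathcal L:\|M\|\le\eta\sqrt T\}.$$
Let $\mathcal G\subset\mathcal G_0$ be the event on which the bounds of Lemma A.4 for $H$ and $A$ hold. It is likely and symmetric. For $Z\in\mathcal G$ and $M\in\mathcal B$ we have $\|W(Z-M)\|\le C$, so (A.2) gives
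$$\|H(Z-M)-\bar H\|+\|A(Z-M)-\bar A\|\le C\eta. \tag{A.4}$$
Also $\|\bar A^{-1}\|\le\|\bar H^{-1}\|\le C$, because $\Gamma\succeq I/C$.

*Step 1: rewriting the recursion.* Put $g=\bar H^{-1}PG(Z)$. The left side of (A.1) equals $PG(Z-M)-A(Z-M)(M^+-M)$. Hence (A.1) is equivalent to
$$M^+=\rho M+(1-\rho)g+\bar A^{-1}\mathcal N(Z,M,M^+), \tag{A.5}$$
where
$$\mathcal N=\int_0^1\{\bar H-H(Z-sM)\}M\,ds+\{\bar A-A(Z-M)\}(M^+-M).$$
By (A.2),
$$\|\{H(R)-H(\tilde R)\}M\|_F\le CT^{-1/2}\|M\|\,\|R-\tilde R\|_F,$$
and the same holds for $A$. With (A.4), this shows that $\mathcal N$ is $C\eta$-Lipschitz on $\mathcal G\times\mathcal B\times\mathcal B$. It is also jointly odd.

*Step 2: a globally defined recursion.* Extend $\mathcal N$ and $G$ by Lemma A.1(ii). For every $Z$ and $M$, the extended equation (A.5) has a unique solution $M^+$ by the contraction principle. The map $M\mapsto M^+$ contracts by the factor $\rho+C\eta\le1-1/C$. Starting at $\Pi Z$, we obtain odd functions $\check M_m(Z)$ that converge to a limit $\check M_\infty(Z)$.

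Let $\Delta_m=\check M_m-\rho^m\Pi Z-(1-\rho^m)g$. Then $\Delta_0=0$ and
$$\Delta_{m+1}=\rho\Delta_m+\bar A^{-1}\mathcal N(Z,\check M_m,\check M_{m+1}).$$
For any two points $Z\ne\tilde Z$, the quotients $d_m=\|\Delta_m(Z)-\Delta_m(\tilde Z)\|_F/\|Z-\tilde Z\|_F$ therefore satisfy
$$d_{m+1}\le\rho d_m+C\eta(\sqrt\kappa+d_m+d_{m+1}).$$
It follows that every $\Delta_m$, including $\Delta_\infty$, is odd and $C\eta\sqrt\kappa$-Lipschitz. This constant is below one for large $T$.

*Step 3: removing the extension.* By Lemma A.2 and a union bound, it is likely that $\|\check M_m\|\le C\sqrt\ell\log T$ for all $m\le T$. On this event, contraction gives $\|\check M_m-\check M_T\|_F\le1$ for all $m>T$. Choose $C_1$ large enough that all the $\check M_m$ then lie in $\mathcal B$. If also $Z\in\mathcal G$, they solve the original equation (A.1), so $M_m=\check M_m$ for all $m\le\infty$.

*Step 4: conclusion.* Given $b$, let $E\in\mathcal L$ satisfy $\langle E,M(d)\rangle=b'd$ for all $d$. Then $\|E\|_F^2=b'V_{GLS}b$ and $b'r_m=\langle E,\Delta_m\rangle$. Since $\Delta_m$ has mean zero, Lemma A.1(i) gives the tail bound.

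For $\Lambda=0$, the negative profile log-likelihood is $f(Z-M)$ up to a constant, where $f(R)=\frac T2\log\det R'R$ and $\nabla f=G$. Its gradient in $M$ vanishes at $M_\infty$, and its Hessian there is $I+O(\eta)$ by (A.4). ∎

### Proof of Theorem 3.1

Scale $b$ so that $\|E\|_F=1$. Let $F_1=a\Pi^*E$ and $F_2=(1-a)\bar H^{-1}E$, with rows $f_{1t}'$ and $f_{2t}'$. By Proposition 3.1,
$$b'(\hat\beta(a)-\beta)=\sum_t\psi_t+O_p(\varepsilon),\qquad \psi_t=f_{1t}'z_t+f_{2t}'Wz_t .$$
The same holds for $\hat\beta_m$ with $a=\rho^m$. Since $b'(\hat\beta_\star-\beta)=\langle(\bar H^{-1}E)\Gamma,Z\rangle$,
$$\sigma^2:=b'V(a)b=\|F_1+F_2\Gamma\|_F^2+\frac{\rho_2}{1-\rho_2}\|F_2\Gamma\|_F^2 .$$
We have $P(F_1+F_2\Gamma)=E$, so $\sigma\ge1$. As $\|F_2\|_F\le C$, it follows that $\|F_1\|_F+\|F_2\|_F\le C\sigma$. Exchangeability and Lemma A.3 now give
$$\mathbb E_0\sum_t\psi_t^2=\frac1T\mathbb E_0\|ZF_1'+GF_2'\|_F^2=\sigma^2(1+o(1)). \tag{A.6}$$

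*Normality.* Regularity gives $\bar f:=\max_t(\|f_{1t}\|+\|f_{2t}\|)=o(\sigma)$. In the Gaussian case we arrange this by multiplying $Z$, $F_1$ and $F_2$ on the left by an orthogonal matrix that makes the diagonal of $F_1F_1'+F_2F_2'$ constant. This changes neither $\sum_t\psi_t$ nor the law of $Z$.

The vector $(\psi_t)$ is $C\bar f$-Lipschitz, so (A.6) implies $\sum_t\psi_t^2/\sigma^2\xrightarrow p1$. Each $\psi_t$ is odd and $C(\|f_{1t}\|+\|f_{2t}\|)$-Lipschitz, so
$$\sum_t\mathbb E_0\psi_t^4\le C\bar f^2\sigma^2=o(\sigma^4).$$
Changing the sign of $z_t$ preserves $\mathcal G_0$ and changes the sign of $\psi_t$ alone. Given their absolute values, the $\psi_t$ therefore have independent symmetric signs. Lyapunov's theorem, applied conditionally, proves normality.

*Standard errors.* With $R=Z-\Pi Z$,
$$b'\hat V(a)b=\frac1T\|RF_1'+G(R)\hat F_2'\|_F^2,\qquad \hat F_2=\frac{1-a}{1-\hat\rho}A(R)^{-1}E .$$
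It is likely that $\|R-Z\|\le\eta\sqrt T$. So (A.2), (A.4) and Lemma A.3 give $\hat\rho-\rho=O_p(\eta)$ and $\|\hat F_2-F_2\|_F=O_p(\eta)$. Consequently
$$\sqrt{b'\hat V(a)b}=T^{-1/2}\|ZF_1'+GF_2'\|_F+O_p(\eta\sigma).$$
The leading term is $C\sigma T^{-1/2}$-Lipschitz, so by (A.6) it equals $\sigma(1+o_p(1))$. Finally, $\hat\rho^m-\rho^m=O_p(\eta)$ uniformly in $m$. Using $\hat\rho^m$ for $a$ thus changes the standard error by $O_p(\eta\sqrt\kappa)=o_p(\sigma)$. ∎

### Proof of Corollary 3.1

Stack the system, with design matrix $X$ and error covariance $\boldsymbol\Sigma=\Sigma\otimes I_T$. Write $b'\hat\beta_{OLS}=w'Y$, where $w$ is in the range of $X$. Let $\lambda_\star=\lambda/(1-\rho)$. Then $b'\hat\beta_\star=(w-d_\star)'Y$, where $d_\star$ attains
$$\gamma=\max_{X'd=0}\{2d'\boldsymbol\Sigma w-d'(\boldsymbol\Sigma+\lambda_\star I)d\}=d_\star'\boldsymbol\Sigma w .$$
With $\lambda_\star$ replaced by zero, the maximum is $v_O-v_G$. Since $\boldsymbol\Sigma+\lambda_\star I\preceq C\boldsymbol\Sigma$, we get $(v_O-v_G)/C\le\gamma\le v_O$.

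Next, $b'V(1-t)b=v_O-2t\gamma+t^2\omega$ with $v_O/C\le\omega\le Cv_O$, because $\rho_2\ge1/C$ and $\Sigma$ is well conditioned. Taking $t=\gamma/(Cv_O)$ gives the variance bound.

Theorem 3.1 at three values of $a$ shows that the quadratic $b'\hat V(a)b/v_O$ is uniformly consistent. Since $\omega\ge v_O/C$, $\hat a$ is within $o_p(1)$ of the population minimizer. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 3.2

Here $\bar H=I$, $\bar A=I/(1-c)$ and $g=PG$. Let $P_0$ project onto $M(\ker\mathsf R)$, put $P_1=P-P_0$, and write $g_j=P_jg$. Choose the basis $(E_\mu)$ adapted to this splitting.

A restricted step is (A.5) with $P_0$ applied to the right side. We repeat Steps 2 and 3 of the proof of Proposition 3.1, starting from the odd $C$-Lipschitz function $\check M_\infty$ and enlarging $C_1$ if needed. On a likely event, the restricted iteration then converges to some $\tilde M\in\mathcal B$. The restricted score $s=PG(Z-\tilde M)$ satisfies $P_0s=0$.

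We work on the likely event where, in addition, $g,g_0,g_1\in\mathcal B$, $\|g\|_F^2\le Cp$ and $\|Z\|\le C\sqrt T$. The statistics are
$$\begin{aligned}
\mathrm{Wald}&=\big\langle P_1M_\infty,\{P_1A(Z-M_\infty)^{-1}P_1\}^{-1}P_1M_\infty\big\rangle,\\
\mathrm{LR}&=2f(Z-\tilde M)-2f(Z-M_\infty),\\
\mathrm{LM}&=\langle s,A(Z-\tilde M)^{-1}s\rangle .
\end{aligned}$$
We compare each $\mathcal T$ with $\Xi=(1-c)\|g_1\|_F^2$.

*Step 1: a first-order bound.* By (A.4),
$$s=\{I+O(\eta)\}(M_\infty-\tilde M),\qquad \mathrm{LR}=\{1+O(\eta)\}\|M_\infty-\tilde M\|_F^2.$$
Since $P_0s=0$, both $s$ and $M_\infty-\tilde M$ equal $P_1M_\infty$ up to relative error $O(\eta)$. Also $\mathbb E\|P_1\Delta_\infty\|_F^2\le C\varepsilon^2q$. Hence
$$\mathcal T=\Xi+O_p(\varepsilon q). \tag{A.7}$$
For bounded $q$, Theorem 3.1 with $a=0$ and the Cramér–Wold device finish the proof. Passing to subsequences, we may now assume that $q\to\infty$.

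*Step 2: a second-order expansion.* Put
$$\dot H=H-I,\qquad \dot A=(1-c)A-I,\qquad h[M]=\mathrm DH[M],\qquad \alpha[M]=(1-c)\,\mathrm DA[M].$$
Applying (A.2) twice gives, for $M\in\mathcal B$,
$$H(Z-M)=I+\dot H-h[M]+O(\eta^2),\qquad (1-c)A(Z-M)=I+\dot A-\alpha[M]+O(\eta^2).$$
The trilinear forms defined by $h$ and $\alpha$ are bounded by $CT^{-1/2}$ times the operator norm of any one argument and the Frobenius norms of the other two. Define
$$n(M)=-\dot HM+\tfrac12h[M]M,\qquad e(M)=\langle M,\dot HM\rangle-\tfrac13\langle M,h[M]M\rangle .$$
Up to $O(\eta^2\sqrt p)$ in Frobenius norm, the first-order conditions give
$$M_\infty=g+n(g),\qquad \tilde M=g_0+P_0n(g_0),\qquad s=g_1+P_1n(g_0).$$
Substituting, we obtain, up to $O(\eta^2p)$,
$$\begin{aligned}
(1-c)\,\mathrm{Wald}&=\|g_1\|_F^2+2\langle g_1,n(g)\rangle+\langle g_1,(\dot A-\alpha[g])g_1\rangle,\\
\mathrm{LR}&=\|g_1\|_F^2+e(g_0)-e(g),\\
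\mathrm{LM}/(1-c)&=\|g_1\|_F^2+2\langle g_1,n(g_0)\rangle-\langle g_1,(\dot A-\alpha[g_0])g_1\rangle .
\end{aligned}$$

Call a *word* any product of boundedly many factors taken from $\mathcal K$, $Z^\sharp/\sqrt T$ and the two block projections. On our event, words are bounded and $CT^{-1/2}$-Lipschitz. The correction terms above are bounded linear combinations of
$$\text{(I)}\ \ \langle g_j,\dot Fg_k\rangle,\qquad\qquad \text{(II)}\ \ T^{-1/2}\operatorname{tr}(g_j^\sharp\mathcal A_1g_k^\sharp\mathcal A_2g_l^\sharp\mathcal A_3),$$
where $\dot F\in\{\dot H,\dot A\}$ and the $\mathcal A_i$ are words. Each such term is $C\eta\sqrt p$-Lipschitz on our event. As $\eta\sqrt p\ge1/C$, it lies within $O_p(\eta^2p)$ of its mean.

*Step 3: the means of (I) and (II).* Inverse Wishart moments of any fixed order are bounded, so we may take unrestricted expectations and neglect the complement of our event.

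Let $\xi_{tu}=e_te_u'-e_ue_t'$. By rotation invariance, the derivative along $\xi_{tu}Z$ is skew-adjoint under the law of $Z$. It maps $G$ to $\xi_{tu}G$, and $\sum_{t<u}\xi_{tu}^2=-(T-1)I$. Integrating by parts and using $G'Z=TI$ gives
$$\mathbb E[\langle E,G\rangle\phi]=\mathbb E\,\mathrm D\phi[\mathcal JE],\qquad \mathcal JE=\frac{(EG'-GE')Z}{T-1}=\frac{TE-GE'Z}{T-1}. \tag{A.8}$$
Here
$$\mathrm Dg[\mathcal JE]=\tau E:=\frac T{T-1}P(EW-BE'B).$$
By (A.3) and $\mathbb EW=TI/(T-N-1)$, the means of $\dot H$, $\dot A$ and $\tau-\bar A$ have norm $O(1/T)$. By Lemma A.4, $\|\tau-\bar A\|\le C\eta$ is likely. The derivative of a word along $\mathcal JE$ is $T^{-1/2}$ times a bounded combination of terms $\mathcal AE^\sharp\tilde{\mathcal A}$, with $\mathcal A,\tilde{\mathcal A}$ words.

Write $g_j=\sum_\mu\langle E_\mu,G\rangle E_\mu$, summing over the basis of the range of $P_j$. Over the same indices define $\mathcal S(V)=\sum_\mu E_\mu^\sharp VE_\mu^\sharp$. By Lemma A.2, $\mathcal S$ has norm at most $\ell$ for the operator norm. By duality and interpolation, the same holds for the trace and Frobenius norms.

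Apply (A.8) to this expansion of $g_j$ in (I) and (II). Four kinds of terms arise.

* The derivative falls on $g_k$ in (I). This gives $\operatorname{tr}(P_j\dot FP_k\tau)$, whose mean is $O(p/T+\eta^2p)$.
* It falls on a word in (II). This gives terms $T^{-1}\operatorname{tr}(\mathcal S(V_1)V_2)$, where $V_1,V_2$ are products of words that together contain the factors $g_k^\sharp$ and $g_l^\sharp$. These terms are $O(\ell p/T)$.
* It falls on $g_k$ or $g_l$ in (II), and we keep the part $\tau-\bar A$. This is the trace of a product of two operators on $\mathcal L$, each of norm $O(\eta)$, so it is $O(\eta^2p)$.
* The remaining terms come from the part $\bar A$ in (II) or from the words in (I). They have the form $T^{-1/2}\operatorname{tr}\{g_i^\sharp\mathcal A_1\mathcal S(\mathcal A_2)\mathcal A_3\}=\langle g_i,w\rangle$, where $w(Z)\in\mathcal L$ is $C\ell/T$-Lipschitz.

In the last case $w$ is odd, because replacing $Z$ by $-Z$ conjugates every word by $\operatorname{diag}(I,-I)$. Hence $\mathbb E\|w\|_F^2\le Cp\ell^2/T^2$, and the term has mean $O(\ell p/T)$.

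All means are thus $O(\eta^2p)$, so $\mathcal T=\Xi+O_p(\eta^2p)$. Taking the geometric mean of this bound and (A.7) gives
$$\mathcal T-\Xi=O_p\big(\sqrt{q\,\varepsilon^3p}\big)=o_p(\sqrt q).$$

*Step 4: the law of $\Xi$.* Let $\zeta=(\Xi-q)/\sqrt{2q}$. For $\phi$ bounded with bounded derivative, (A.8) gives
$$\mathbb E[\zeta\phi(\zeta)]=\mathbb E\Big[\frac{(1-c)\operatorname{tr}P_1\tau-q}{\sqrt{2q}}\phi(\zeta)\Big]+\mathbb E\Big[\frac{(1-c)^2\langle g_1,\tau g_1\rangle}q\phi'(\zeta)\Big].$$
For $j=1$ and a word $\mathcal A$, the matrix $\mathcal S(\mathcal A)$ has operator norm $O(\ell)$ and trace norm $O(q)$, hence Frobenius norm $O(\sqrt{\ell q})$. So $\operatorname{tr}P_1\tau$ is $C\sqrt{\ell q/T}$-Lipschitz. The first fraction has mean $O(\sqrt q/T)$, and therefore tends to zero in $L^1$.

The second fraction equals $\{1+O(\eta)\}\Xi/q$. It tends to one in $L^1$, since $\sqrt\Xi$ is $C$-Lipschitz and $\mathbb E\Xi/q\to1$. Stein's characterization now gives $\zeta\Rightarrow N(0,1)$. The variable $(\chi^2_q-q)/\sqrt{2q}$ has the same continuous limit, and the theorem follows. ∎
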